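# Algorithms for Multiclass Learning with Small Coarse Labels

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A coarse label is a set of classes that contains the true one. Learning $K$-class linear classifiers on $\mathbb R^d$ from such sets has Statistical Query complexity $d^{\Omega(K)}$, even under the Gaussian distribution. We ask whether this cost comes from the number of classes or from the size of the sets, and we show that only the size matters. For every fixed $s$, we give an algorithm that learns from sets of size at most $s$ in time polynomial in $d$, $K$ and $1/\varepsilon$. The sets may depend adversarially on the instance, the instances may follow any unknown log-concave distribution, and the classes only need to be convex. The exponent of $d$ is $O(s^2\log^2 s)$, while $\Omega(s)$ is necessary for Statistical Query algorithms.

## CHAPTER 1. INTRODUCTION

### 1.1 Learning with Small Coarse Labels

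An annotator who cannot name the class of an example can often narrow it down to two or three candidates out of thousands. Which candidates remain depends on the example, in a way that the learner does not know. We model this as follows.

**Definition 1.1** (Convex Classifier). A function $c:\mathbb R^d\to[K]$ is a *convex classifier* if every class $c^{-1}(j)$ is convex.

The main example is the linear classifier $c(x)=\operatorname{argmax}_j(w_j\cdot x+b_j)$, with ties broken by index.

**Definition 1.2** ($s$-Coarse Distribution). A distribution of pairs $(x,S)$, with $S\subseteq[K]$, is *$s$-coarse* for $c$ if $c(x)\in S$ and $|S|\le s$ almost surely. It has *ambiguity* $\eta$ if $\Pr[z\in S\mid x]\le\eta$ for all $x$ and all $z\ne c(x)$. The *superset error* of a hypothesis $h$ is $\Pr[h(x)\notin S]$.

Ambiguity $\eta<1$ is the usual identifiability condition [CST11], [LD14]. Iakovidis [Iak] calls it $\varepsilon(x)$-UB and lists learning under it as an open problem. That thesis offers two ways to approach it. One enlarges every set to a complementary label, which is a set of size $K-1$. The other keeps a random element of the set and runs an agnostic learner. Neither uses the fact that the original sets may be small, which suggests the following question.

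> Is learning with coarse labels hard because there are many classes, or because the sets are large?

### 1.2 Main Result

Throughout, $d,K,s\ge2$, and log-concave distributions are assumed to have a density.

**Theorem 1.3.** For every $s$ there are a constant $C_s$ and an algorithm with the following guarantee. Let $(x,S)$ be $s$-coarse for a convex classifier, with $x$ drawn from an unknown log-concave distribution. Given samples and $\varepsilon,\delta\in(0,1/2)$, the algorithm runs in time

$$d^{O(s^2\log^2 s)}\,(K/\varepsilon)^{C_s}\log(1/\delta).$$

With probability at least $1-\delta$ it outputs a hypothesis with superset error at most $\varepsilon$, which can be evaluated within the same time.

**Corollary 1.4.** Suppose also that the ambiguity is $\eta<1$. Then we can achieve $\Pr[h(x)\ne c(x)]\le\varepsilon$ in time $(dK/((1-\eta)\varepsilon))^{O_s(1)}\log(1/\delta)$. If $c$ is linear, $h$ can be taken to be linear.

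The constant $C_s$ comes from a compactness argument, and we do not estimate it.

### 1.3 Previous Work

Fotakis, Kalavasis, Kontonis and Tzamos [Fot+21] simulate any Statistical Query (SQ) algorithm when the coarsening is information preserving and independent of the instance. For instance-dependent sets and Gaussian instances, the agnostic learner of [Iak] has dimension dependence $d^{O(K^2\log K/\varepsilon^4)}$. Sharper polynomial approximations [PSW26] still leave a power of $1/\varepsilon$ in the exponent. Treating coarse labels as general bounded noise also has an inherent cost: one affine halfspace with Massart noise already has SQ complexity $d^{\Omega(\log(1/\varepsilon))}$ under the Gaussian [Dia+22].

Diakonikolas, Iakovidis, Kane and Zarifis [Dia+25, Theorem E.2] prove an SQ lower bound of $d^{\Omega(K)}$ for complementary labels, Gaussian instances and error $1/(2K)$. Taking $K=s+1$ shows that SQ algorithms need an exponent $\Omega(s)$ in Corollary 1.4.

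The closest algorithm is that of Diakonikolas, Kane and Ma [DKM26]; see also [Dia+26]. They learn functions of a fixed number of halfspaces under log-concave distributions, with noisy or missing labels, in time $\mathrm{poly}(d)\,2^{\mathrm{polylog}(1/\varepsilon)}$. We share their strategy of splitting space along halfspaces that distinguish a subpopulation from the log-concave marginal. Their search for such a halfspace is quasi-polynomial in the inverse mass of the subpopulation. Here that would be quasi-polynomial in $K$, so we need a different search. They also give a polynomial-time multiclass learner with error $\widetilde O(K\cdot\mathrm{OPT})+\varepsilon$. It does not solve our problem, because a random element of $S$ can be wrong with probability $1-1/s$.

To our knowledge, no earlier algorithm for instance-dependent sets is polynomial in $d$ and $1/\varepsilon$, even for three classes and Gaussian instances.

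### 1.4 Facts Used

The letters $C,c$ denote positive constants that may change from line to line. They are absolute unless a dependence is indicated. We write $\hat\nu(\xi)=\mathbb E_\nu e^{\mathrm i\xi\cdot x}$. For a symmetric matrix $M$, $\operatorname{tr}M_+$ is the sum of its positive eigenvalues. For $0<\theta\le1/2$, we call $\mu$ *$\theta$-isotropic* if

$$(1-\theta)I\preceq\operatorname{Cov}\mu\preceq\mathbb E_\mu xx^T\preceq(1+\theta)I.$$

In F1–F4, $\mu$ is log-concave on $\mathbb R^m$ with density $f$.

- **F1** [Bra+14]. Marginals, invertible affine images and restrictions to convex sets are log-concave. If $\ell$ is affine and $\mathbb E\ell^2=1$, then $\Pr[|\ell|>\lambda]\le Ce^{-c\lambda}$. For fixed $m$, the $\frac12$-isotropic log-concave distributions form a weakly compact set.
- **F2** [CW01]. A polynomial $Q$ of degree $D$ satisfies $\|Q\|_{L^4(\mu)}\le C^D\|Q\|_{L^2(\mu)}$.
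- **F3** [BM11]. We have $\mathbb E\ln(\|f\|_\infty/f(x))\le m$.
- **F4** (the KLS theorem, [BKL26, Theorem 1.1]; also [BK26]). Every polynomial $p$ satisfies $\operatorname{Var}_\mu p\le C\|\operatorname{Cov}\mu\|_{\rm op}\,\mathbb E_\mu|\nabla p|^2$.
- **F5** (Talagrand's inequality, [Tal96], [OV00]). Let $\pi$ have density $e^{-V}$, where $V(x)-\theta x^TAx$ is convex and $A\succ0$. Every distribution $\rho$ has a coupling with $\pi$ such that $\mathbb E(x-y)^TA(x-y)\le\mathrm{KL}(\rho\|\pi)/\theta$.
- **F6** [CF91]. Let a linear functional on univariate polynomials of degree at most $2k$ be nonnegative on squares. Up to degree $2k-1$ it agrees with integration against a nonnegative measure.

We count arithmetic operations. Convex programs and eigenvalue problems only need to be solved to inverse polynomial accuracy.

### 1.5 Overview

- Chapter 2 reduces the problem to polynomially many subproblems, each involving only $s^2$ hyperplanes.
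- Chapter 3 shows that every subproblem has a signal of degree $O(s^2\log^2s)$.
- Chapter 4 proves a transport inequality that confines the expensive part of the search to logarithmically many directions.
- Chapter 5 uses it to find a distinguishing halfspace in polynomial time.
- Chapter 6 assembles these halfspaces into decision trees and proves the main result.
- Chapter 7 lists the remaining questions.

## CHAPTER 2. REDUCTION TO CONFLICTS

### 2.1 Eliminating Sets

Our hypothesis rules out sets that are unlikely to be observed at $x$, and then predicts a label common to all the remaining sets. To guarantee a common label, we use the folklore Helly property of sets of bounded size.

**Definition 2.1** (Conflict). A *conflict* is a family of nonempty subsets of $[K]$, each of size at most $s$, that consists of a set $S_0$ and, for each $i\in S_0$, a set $S_i$ with $i\notin S_i$. An *eliminator* for the conflict is a map $g$ from $\mathbb R^d$ to its members. The error of $g$ is $\Pr[g(x)=S]$.

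There are at most $K^s$ nonempty sets of size at most $s$. A conflict has at most $s+1$ members, so there are at most $K^{s(s+1)}$ conflicts.

**Algorithm 1: Predict($x$)**

1. Start with all nonempty sets of size at most $s$.
2. For each conflict $\mathcal G$, with eliminator $g_{\mathcal G}$, delete the set $g_{\mathcal G}(x)$.
3. Return a label contained in every remaining set. If no set remains, return $1$.

**Theorem 2.2.** If every eliminator has error at most $\varepsilon/K^{s(s+1)}$, then Algorithm 1 has superset error at most $\varepsilon$.

*Proof.* Suppose that some set $S_0$ remains but the remaining sets have no common label. Then each $i\in S_0$ is missed by a remaining set $S_i$. These sets form a conflict from which nothing was deleted, which is impossible. So step 3 is well defined.

Whenever the observed set $S$ remains, the prediction lies in $S$. By a union bound, $S$ is deleted with probability at most $\varepsilon$. □

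### 2.2 The Geometry of a Conflict

**Definition 2.3** ($t$-Separated Measures). The *chambers* of nonzero affine functions $\ell_1,\dots,\ell_t$ are the open sets

$$\Gamma_\sigma=\{x:\sigma_i\ell_i(x)>0\text{ for all }i\},\qquad\sigma\in\{\pm1\}^t.$$

A family of measures is *$t$-separated* if, for some such functions, every chamber has measure zero under at least one member of the family.

For $T\subseteq[K]$, define the measure $E_T(R)=\Pr[x\in R,\ S=T]$.

**Theorem 2.4.** For every conflict $\mathcal G$, the measures $\{E_T:T\in\mathcal G\}$ are $s^2$-separated.

*Proof.* For $i\in S_0$ and $j\in S_i$, the classes $i$ and $j$ are disjoint and convex. Choose a nonzero affine function $\ell_{ij}$ that is nonnegative on class $i$ and nonpositive on class $j$. A constant will do if one of the classes is empty. This gives at most $s^2$ functions, and we repeat some to get exactly $s^2$.

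Fix a chamber $\Gamma$. Suppose that some $i\in S_0$ has $\ell_{ij}>0$ on $\Gamma$ for all $j\in S_i$. Then no point of $\Gamma$ has its label in $S_i$, so $E_{S_i}(\Gamma)=0$. Otherwise every $i\in S_0$ has some $\ell_{ij}<0$ on $\Gamma$. Then no point of $\Gamma$ has its label in $S_0$, so $E_{S_0}(\Gamma)=0$. □

The number of hyperplanes no longer depends on $K$. In exchange, each $E_T$ can be a rare and adversarially chosen part of the marginal.

## CHAPTER 3. POLYNOMIALS FOR ONE CHAMBER

The sandwiching polynomials used in [DKM26] for $t$ halfspaces have degree exponential in $t$. We need less, namely a polynomial that certifies positive mass in just one chamber of our choice. For this, nearly linear degree suffices.

### 3.1 Multiplying by an Affine Function

**Lemma 3.1.** Let $\mu$ be log-concave on $\mathbb R^m$, and let $\ell$ be affine with $\mathbb E\ell^2=1$. If $\deg Q\le D$ and $D\ge\max(m,2)$, then

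$$D^{-C}\,\mathbb EQ^2\le\mathbb E\ell^2Q^2\le D^C\,\mathbb EQ^2.$$

*Proof.* By Cauchy–Schwarz,

$$\mathbb E\ell^2Q^2\le\lambda^2\,\mathbb EQ^2+\|Q\|_4^2\,\big(\mathbb E\ell^4\mathbb 1(|\ell|>\lambda)\big)^{1/2}.$$

The upper bound follows from F1 and F2 with $\lambda=CD$.

For the lower bound, F1 and the Paley–Zygmund inequality give $\Pr[|\ell|\ge1/2]\ge c$. By F3 and Markov's inequality, some $x_*$ satisfies both $|\ell(x_*)|\ge1/2$ and $f(x_*)\ge e^{-Cm}\|f\|_\infty$.

For $z\in J=[0,1/(2m)]$, put $x_z=(1-z)x+zx_*$. Log-concavity gives $f(x_z)\ge cf(x)$, and the map $x\mapsto x_z$ has Jacobian $(1-z)^m\ge1/2$. Hence

$$\mathbb E[(\ell Q)^2(x_z)]\le C\,\mathbb E\ell^2Q^2.\tag{3.1}$$

Now fix $x$. The function $z\mapsto\ell(x_z)$ is affine and has absolute value at least $1/2$ at $z=1$. So $\max_J|\ell(x_z)|\ge1/(8m)$. By the Markov brothers' inequality, $|Q(x_z)|\ge\frac12\max_J|Q(x_z)|\ge|Q(x)|/2$ on a subinterval of $J$ of relative length $1/(4D^2)$. On this subinterval, the average of $\ell(x_z)^2$ is at least $cD^{-4}m^{-2}$.

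Thus the average of $(\ell Q)^2(x_z)$ over $J$ is at least $cD^{-6}m^{-2}Q(x)^2$. Take expectations and apply (3.1). □

### 3.2 Existence of the Polynomial

**Theorem 3.2.** For every $t\ge2$ there is an even integer $k=O(t\log^2t)$, $k\ge4$, with the following property. Let $\mu$ be log-concave on $\mathbb R^m$, $m\le t$, and let $\ell_1,\dots,\ell_t$ be nonzero affine functions. Then there are a chamber $\Gamma_\sigma$ and a polynomial $P$ of degree at most $k$ such that $P\le0$ outside $\Gamma_\sigma$ and $\mathbb E_\mu P>0$.

*Proof.* Normalize so that $\mathbb E\ell_i^2=1$. Let $b$ be the least even integer with $2^b\ge16t$. For a large constant $C'$, set

$$B=4b+6,\qquad\kappa=\frac1{16B},\qquad A=\lceil C'\log^2t\rceil,\qquad k=4At.$$

*A weight under which every $|\ell_i|$ is concentrated.* Let $Z(a)=\mathbb E\prod_i\ell_i^{2a_i}$. Choose $a\in\{0,\dots,2A\}^t$ to maximize

$$\ln Z(a)-\kappa\sum_i(a_i-A)^2.$$

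By Lemma 3.1, moving $a_i$ one step towards $A$ changes $\ln Z$ by at most $C\ln k$. Maximality therefore gives $\kappa(2|a_i-A|-1)\le C\ln k$. For large $C'$, this implies $B\le a_i\le2A-B$.

Put $u_i=e^{-\kappa(a_i-A)}\ell_i$ and $\Omega=\prod_i\ell_i^{2a_i}/Z(a)$, so that $\mathbb E\Omega=1$. For $e\in\{0,\pm B\}^t$, comparing $a$ with $a+e$ gives

$$\mathbb E\Big[\Omega\prod_iu_i^{2e_i}\Big]\le\exp\Big(\kappa\sum_ie_i^2\Big)\le2^{\,b\,|\{i:e_i\ne0\}|}.\tag{3.2}$$

*An approximation of the sign.* Let $T$ be the Taylor polynomial of $(1+y)^{-1/2}$ at $0$ of degree $b$. Since $b$ is even, the Lagrange remainder gives $0\le T(y)-(1+y)^{-1/2}\le y^{b+1}$ for $y\ge0$. Define

$$R(u)=\frac{u+u^{-1}}2\;T\!\left(\Big(\frac{u-u^{-1}}2\Big)^2\right).$$

Then $R(u)$ has the sign of $u$, and $1\le|R(u)|\le1+4^{-b-1}\max(|u|,|u|^{-1})^{2b+3}$. Consequently,

$$R(u)^4\le1+4^{1-b}(u^{2B}+u^{-2B}).$$

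Write $R_i=R(u_i)$. Expanding the product of these bounds and using (3.2), we get

$$\mathbb E\Big[\Omega\prod_iR_i^4\Big]\le(1+8\cdot2^{-b})^t<2.\tag{3.3}$$

*The polynomials.* For each $\sigma$, let

$$P_\sigma=\Omega\,\prod_i\Big(\frac{1+\sigma_iR_i}2\Big)^2\left(1-\sum_i\Big(\frac{1-\sigma_iR_i}2\Big)^2\right).$$

The factors after $\Omega$ contain powers of $u_i$ between $-(8b+4)$ and $8b+4$, and $8b+4<2B$. So $P_\sigma$ is a polynomial of degree at most $k$ that vanishes wherever some $u_i=0$. If some $\sigma_iu_i<0$, then $\sigma_iR_i\le-1$ and the last factor is nonpositive. Hence $P_\sigma\le0$ outside $\Gamma_\sigma$.

With $h_i=(R_i^2-1)/2\ge0$, summing over the signs gives

$$\sum_\sigma P_\sigma=\Omega\Big(\prod_i(1+h_i)-\sum_i\frac{h_i^2}2\prod_{j\ne i}(1+h_j)\Big).$$

The first product is at least $1$. The subtracted sum is at most $\prod_i(1+h_i+h_i^2)-1\le\prod_iR_i^4-1$. By (3.3), $\sum_\sigma\mathbb EP_\sigma>0$, so some $P_\sigma$ has positive mean. □

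### 3.3 A Gap between Characteristic Functions

From now on, $k=k(t)$ is the degree in Theorem 3.2. Moments are sensitive to outliers, so we restate the conclusion in terms of bounded functions.

**Theorem 3.3.** For all $t\ge2$ and $C_0\ge1$ there is $\gamma_0\in(0,1)$ such that the following holds in every dimension. Let $\mu$ be $\frac12$-isotropic and log-concave, and let $\nu_1,\dots,\nu_r$ be $t$-separated distributions. Then some $a$ and some $|\xi|\le1$ satisfy

$$|\hat\nu_a(\xi)-\hat\mu(\xi)|\ge C_0|\xi|^{k+1}+\gamma_0.$$

*Proof.* Suppose not, and take a counterexample for each $\gamma_0=1/n$. Project it onto a subspace of dimension between $1$ and $t$ that contains the gradients of the affine functions. Along a subsequence, this dimension is fixed. We obtain $\mu^n$, functions $\ell_i^n$, and for each $\sigma$ a distribution $\nu_\sigma^n$ with $\nu_\sigma^n(\Gamma_\sigma^n)=0$ and

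$$|\hat\nu^n_\sigma(\xi)-\hat\mu^n(\xi)|\le C_0|\xi|^{k+1}+1/n\qquad(|\xi|\le1).\tag{3.4}$$

Scale each $\ell_i^n$ to have a unit coefficient vector. The sequences $\nu_\sigma^n$ are tight, by (3.4) and Lévy's truncation inequality. By F1, we may pass to a subsequence along which all these objects converge, with $\mu^n$ tending to a log-concave $\mu$.

A closed ball inside a limiting chamber $\Gamma_\sigma$ lies in $\Gamma^n_\sigma$ for large $n$. The portmanteau theorem therefore gives $\nu_\sigma(\Gamma_\sigma)=0$. Also, $\hat\nu_\sigma-\hat\mu=O(|\xi|^{k+1})$. Since $k$ is even, Fatou's lemma applied to the $k$-th symmetric difference quotients of $\hat\nu_\sigma$ shows that $\nu_\sigma$ has finite $k$-th moments. Its moments up to degree $k$ then equal those of $\mu$.

For the $\sigma$ and $P$ of Theorem 3.2, we get $0<\mathbb E_\mu P=\mathbb E_{\nu_\sigma}P\le0$, a contradiction. □

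## CHAPTER 4. TRANSPORT OF A RARE SUBPOPULATION

Let $\nu\le\Lambda\mu$. In time $\mathrm{poly}(\Lambda)$ we can search a subspace of dimension $O(\log\Lambda)$. For Gaussian $\mu$, F5 moves $\nu$ to $\mu$ at squared cost $O(\log\Lambda)$, so only that many orthogonal directions move noticeably. With exponential tails, the cost can be of order $\log^2\Lambda$. We recover the Gaussian count of directions when the second moments of $\nu$ are not too large.

**Theorem 4.1.** There is an absolute constant $C_1$ with the following property. Let $\mu$ be $\theta$-isotropic and log-concave. Let $\nu\le\Lambda\mu$, $\Lambda\ge2$, be a distribution with $\mathbb E_\nu xx^T\preceq(1+8\theta)I$. Then there is a coupling of $x\sim\nu$ and $y\sim\mu$ whose matrix $D=\mathbb E(x-y)(x-y)^T$ satisfies

$$\operatorname{tr}(D-C_1\theta I)_+\le3\ln\Lambda/\theta.$$

*Proof.* Fix $0\prec A\preceq I$ and let $q(x)=x^TAx$. For $z\in[0,\theta]$, let $\mu_z\propto e^{-zq}\mu$, with mean $m_z$ and covariance $\Sigma_z$. Each $\mu_z$ is log-concave. We first bound

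$$\Delta=\mathbb E_\mu q-\mathbb E_{\mu_\theta}q=\int_0^\theta\operatorname{Var}_{\mu_z}q\,dz.$$

For symmetric $B$,

$$\frac d{dz}\operatorname{tr}(B\Sigma_z)=-\operatorname{Cov}_{\mu_z}\big((x-m_z)^TB(x-m_z),\,q\big).$$

By F4 applied to the isotropic image of $\mu_z$, the first argument has variance at most $C\|\Sigma_z^{1/2}B\Sigma_z^{1/2}\|_F^2$. Cauchy–Schwarz and duality give

$$\|\Sigma_z^{-1/2}\Sigma_z'\Sigma_z^{-1/2}\|_F\le C\sqrt{\operatorname{Var}_{\mu_z}q}.$$

The left side is the speed of $\Sigma_z$ in the standard Riemannian metric on positive definite matrices. In this metric, the distance between $\Sigma_0$ and $\Sigma_\theta$ is $\|Y\|_F$, where $Y=\log(\Sigma_0^{-1/2}\Sigma_\theta\Sigma_0^{-1/2})$ [Bha07, Chapter 6]. Integrating gives $\|Y\|_F\le C\sqrt{\theta\Delta}$.

Since $e^Y\succeq I+Y$ and $\|A\|_F^2\le\operatorname{tr}A$,

$$\mathbb E_{\mu_\theta}q\ge\operatorname{tr}(A\Sigma_\theta)\ge(1-\theta)\operatorname{tr}A-C\sqrt{\theta\Delta\operatorname{tr}A}.$$

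Hence $\Delta\le2\theta\operatorname{tr}A+C\sqrt{\theta\Delta\operatorname{tr}A}$, which implies $\Delta\le C\theta\operatorname{tr}A$. It follows that

$$\ln\mathbb E_\mu e^{-\theta q}=-\int_0^\theta\mathbb E_{\mu_z}q\,dz\le-\theta(1-C\theta)\operatorname{tr}A.$$

For $\rho\in\{\mu,\nu\}$, the bound on second moments now gives

$$\mathrm{KL}(\rho\|\mu_\theta)=\mathrm{KL}(\rho\|\mu)+\theta\,\mathbb E_\rho q+\ln\mathbb E_\mu e^{-\theta q}\le\mathrm{KL}(\rho\|\mu)+C\theta^2\operatorname{tr}A.$$

Use F5 to couple each of $\mu$ and $\nu$ with $\mu_\theta$, and glue the two couplings. Since $\mathrm{KL}(\nu\|\mu)\le\ln\Lambda$, the result satisfies

$$\operatorname{tr}(AD)\le2\ln\Lambda/\theta+C_1\theta\operatorname{tr}A.$$

This coupling depends on $A$. However, the matrices $D$ of all couplings form a bounded convex set. By continuity in $A$ and the minimax theorem,

$$\inf_D\max_{0\preceq A\preceq I}\operatorname{tr}\big(A(D-C_1\theta I)\big)\le2\ln\Lambda/\theta.$$

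The inner maximum equals $\operatorname{tr}(D-C_1\theta I)_+$. □

## CHAPTER 5. FINDING A DISTINGUISHING HALFSPACE

**Theorem 5.1.** For all $t\ge2$ and $r$ there are $\gamma>0$ and an algorithm with the following guarantee. It receives $\Lambda\ge2$, samples from a log-concave $\mu$ on $\mathbb R^d$, and samples from $t$-separated distributions $\nu_1,\dots,\nu_r\le\Lambda\mu$. In time $d^{O(k)}\Lambda^{O_{t,r}(1)}\mathrm{polylog}(1/\delta)$, with probability at least $1-\delta$, it returns a halfspace $H$ with

$$\max_a|\nu_a(H)-\mu(H)|\ge\gamma.$$

### 5.1 The Search Procedure

We choose the parameters in the following order.

1. $C_0=C_0(k)$ is the constant of Lemma 5.4, and $\gamma_0$ is then given by Theorem 3.3.
2. The constants $\rho$ and then $\theta$ are small enough in terms of $t$. We set $B_0=\sqrt{32/\theta}$.
3. The accuracy $\zeta=c_t\,d^{-O(k)}$ is small enough.
4. The sample size $N=C_t\,d^{O(k)}\Lambda^{O(1)}$ is large enough.

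After whitening with the empirical mean and covariance, we may assume that $\mu$ is $\theta$-isotropic. We estimate its moments of degree at most $2k$ by numbers $\tilde m_\alpha$ with error at most $\zeta$. Both steps succeed with high constant probability, by F1 and Chebyshev's inequality.

We run the search for every $\nu_a$ and analyze the run on the distribution $\nu$ supplied by Theorem 3.3. Put $G=\hat\nu-\hat\mu$. Draw $x_1,\dots,x_N\sim\nu$, with empirical distribution $\nu_N$, and write $\operatorname{avg}_n$ for the average over $n\in[N]$. Since $\mathbb E_\nu|x|^2\le2\Lambda d$, a net argument and Hoeffding's inequality give, with high probability,

$$\sup_{|\xi|\le B_0}|\hat\nu_N(\xi)-\hat\nu(\xi)|\le\theta^2/16.\tag{5.1}$$

We cannot compute the coupling of Theorem 4.1, so we use a moment relaxation in the style of [Las01]. Its variables are linear functionals $L_1,\dots,L_N$ on polynomials in $y\in\mathbb R^d$ of degree at most $2k$. The functional $L_n$ describes where $x_n$ is moved. The constraints form a semidefinite program.

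- **(P1)** $L_n[p^2]\ge0$ whenever $\deg p\le k$, and $L_n[1]\le1+2\theta$.
- **(P2)** $|\operatorname{avg}_nL_n[y^\alpha]-\tilde m_\alpha|\le2\zeta$ for $0\le|\alpha|\le2k$.
- **(P3)** The matrix $D=\operatorname{avg}_nL_n[(y-x_n)(y-x_n)^T]$ satisfies $\operatorname{tr}(D-C_1\theta I)_+\le4\ln(2\Lambda)/\theta$.

Given a solution and $u\in\mathbb R^d$, define

$$\Phi_u[p]=\operatorname{avg}_ne^{\mathrm iu\cdot x_n}L_n[p]-\mathbb E_{y\sim\mu}[e^{\mathrm iu\cdot y}p(y)].$$

We apply $\Phi_u$ to the Appell tensors $\mathcal A_j(y)$ of $\mu$. These are the symmetric tensors defined by

$$\frac{e^{v\cdot y}}{\mathbb E_\mu e^{v\cdot x}}=\sum_{j\ge0}\frac{\langle\mathcal A_j(y),v^{\otimes j}\rangle}{j!}.$$

Let $T_j^u=\Phi_u[\mathcal A_j]$. The coefficients of $\mathcal A_j$ are polynomials in the moments of $\mu$ of degree at most $j$, so $T_j^u$ can be estimated from fresh samples of $\mu$.

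**Algorithm 2: Candidates($\mu,\nu$)**

1. Maximize the concave function $\Psi_N(A)=\operatorname{avg}_n(1-e^{-x_n^TAx_n/2})$ over $A\succeq0$ with $\operatorname{tr}A=\theta$, to accuracy $\theta^2/8$. For the solution $\hat A$, list $C/\theta^2$ independent vectors from $\mathcal N(0,\hat A)$.
2. Solve (P1)–(P3), and stop if the program is infeasible. Let $U$ be the span of the eigenvectors of $D$ with eigenvalue above $(C_1+1)\theta$.
3. For each $u$ in a $\theta$-net of the unit ball of $U$:
   - Compute symmetric estimates $\tilde T_j$ with $\|\tilde T_j-T_j^u\|_F\le\rho$ for $j\le k$.
   - Consider the quadratic form $z\mapsto\sum_{j=1}^k\|\tilde T_j(z,\cdot,\dots,\cdot)\|_F^2$ on $U^\perp$. Let $V_u$ be the span of its eigenvectors with eigenvalue above $\rho^2$.
   - List $u+v$ for each $v$ in a $\theta$-net of the unit ball of $V_u$.

Call $\xi$ *good* if $|\xi|\le B_0$ and $|G(\xi)|\ge\theta^2/16$. We show that the list contains a good vector with probability at least $2/3$.

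### 5.2 Second Moments

Let $\Psi(A)=\mathbb E_\nu[1-e^{-x^TAx/2}]$. The analysis splits according to whether

$$\Psi(A)\le(1+2\theta)\theta/2\quad\text{for all }A\succeq0\text{ with }\operatorname{tr}A=\theta.\tag{5.2}$$

**Lemma 5.2.** If (5.2) fails, step 1 lists a good vector with high constant probability.

*Proof.* Hoeffding's inequality for one violating matrix gives $\Psi_N(\hat A)\ge\theta/2+3\theta^2/4$. The corresponding expectation under $\mu$ is at most $(1+\theta)\theta/2$.

For $g\sim\mathcal N(0,\hat A)$ we have $\mathbb E_ge^{\mathrm ig\cdot x}=e^{-x^T\hat Ax/2}$. Hence $\mathbb E_g[\hat\mu(g)-\hat\nu_N(g)]\ge\theta^2/4$. The difference has modulus at most $2$, so its modulus is at least $\theta^2/8$ with probability at least $\theta^2/16$. Also, $\Pr[|g|>B_0]\le\theta^2/32$. By (5.1), each draw is good with probability at least $\theta^2/32$. □

In the other case we trim $\nu$ by a minimax argument of the kind used in robust statistics [SCV18].

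**Lemma 5.3.** If (5.2) holds, then (P1)–(P3) are feasible with high constant probability. Moreover, for all $\xi,\xi'$,

$$|G(\xi)-G(\xi')|\le8\theta+4|\xi-\xi'|.\tag{5.3}$$

*Proof.* For $A$ as in (5.2), put $q=x^TAx$ and $\omega_A=(1-e^{-q/2})/(q/2)$, with value $1$ at $q=0$. Then $e^{-q/2}\le\omega_A\le1$. So $\mathbb E_\nu\omega_A\ge1-\theta$ and $\mathbb E_\nu[\omega_Aq]\le(1+2\theta)\operatorname{tr}A$.

The matrices $\mathbb E_\nu[\omega xx^T]$, over weights $0\le\omega\le1$ with mean at least $1-\theta$, form a bounded convex set. By the minimax theorem, one such weight has $\mathbb E_\nu[\omega xx^T]\preceq(1+3\theta)I$.

Let $w=\omega/\mathbb E_\nu\omega\le1+2\theta$ and $\nu'=w\nu$. Then

$$\nu'\le2\Lambda\mu,\qquad\mathbb E_{\nu'}xx^T\preceq(1+8\theta)I,\qquad\mathbb E_\nu|w-1|\le4\theta.$$

The last two bounds imply (5.3).

Couple $\nu'$ with $\mu$ by Theorem 4.1. Draw $y_n$ from the conditional law given $x_n$, and set $L_n[p]=w(x_n)p(y_n)$. This satisfies (P1). The averages in (P2) and (P3) are unbiased estimates of the moments of $\mu$ and of the matrix of the coupling. Each summand has entrywise variance at most $C_k\Lambda$. Chebyshev's inequality gives (P2) and (P3), with slack. □

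### 5.3 Expansion Outside the Subspace

**Lemma 5.4.** There is $C_0=C_0(k)\ge1$ such that the following holds for any solution of (P1)–(P3). Let $|u|\le1$, let $v\in U^\perp$ with $|v|\le1$, and put $M_j(v)=\Phi_u[(v\cdot y)^j]$. Then

$$\Big|G(u+v)-\sum_{j=0}^k\frac{\mathrm i^jM_j(v)}{j!}\Big|\le C_0|v|^{k+1}+C\sqrt\theta.$$

*Proof.* By F6, there are measures $\alpha_n$ on $\mathbb R$ with $\int z^jd\alpha_n=L_n[(v\cdot y)^j]$ for $j\le k+2$. We have

$$\begin{aligned}\Big|\operatorname{avg}_ne^{\mathrm iu\cdot x_n}\!\int e^{\mathrm iz}d\alpha_n-\hat\nu_N(u+v)\Big|&\le\operatorname{avg}_n\int|z-v\cdot x_n|\,d\alpha_n+\operatorname{avg}_n|L_n[1]-1|\\&\le\sqrt{2v^TDv}+4\theta+3\zeta\le C\sqrt\theta.\end{aligned}$$

The last step uses $v\in U^\perp$. By (5.1), we may replace $\hat\nu_N$ by $\hat\nu$.

Now replace $e^{\mathrm iz}$ by its Taylor polynomial of degree $k$, and do the same for $e^{\mathrm iv\cdot y}$ inside $\hat\mu(u+v)$. The difference of the two resulting expressions is the sum in the statement. The error is at most

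$$\operatorname{avg}_n\int|z|^{k+1}d\alpha_n+\mathbb E_\mu|v\cdot y|^{k+1}.$$

This vanishes for $v=0$. Otherwise, use $|z|^{k+1}\le|v|^{k+1}(1+(z/|v|)^{k+2})$. By (P2) and F1, the error is at most $C_0|v|^{k+1}$, with $C_0$ depending only on $k$. □

The next bound is the standard induction with the Poincaré inequality; see [KS17] and [BK26]. Using the singular vectors of such tensors to reduce the dimension is as in [DKM26].

**Lemma 5.5.** For $j\le k$, we have $\|T_j^u\|_F\le C_k$. Write $T_j^u(v)=\langle T_j^u,v^{\otimes j}\rangle$. For $|v|\le1$, the numbers $\max_{0\le j\le k}|M_j(v)|$ and $\max_{0\le j\le k}|T_j^u(v)|$ are within a factor $C_k$ of each other.

*Proof.* For a real symmetric tensor $W$ of order $j\ge1$, let $p_W=\langle W,\mathcal A_j\rangle$. The generating function gives $\mathbb E_\mu p_W=0$ and $\partial_lp_W=j\,p_{W(e_l,\cdot,\dots,\cdot)}$. By F4 and induction, $\mathbb E_\mu p_W^2\le C_k\|W\|_F^2$.

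If $\|W\|_F=1$, the coefficients of $p_W^2$ are at most $C_kd^{O(k)}$. So (P2) gives $\operatorname{avg}_nL_n[p_W^2]\le C_k$. By (P1), $L_n[p]^2\le L_n[1]L_n[p^2]$. Hence $|\Phi_u[p_W]|\le C_k$, which bounds the real and imaginary parts of $T_j^u$. The case $j=0$ is immediate.

The generating function also gives

$$M_j(v)=\sum_{l=0}^j\binom jl\,\mathbb E_\mu[(v\cdot y)^{j-l}]\;T_l^u(v).$$

This triangular system has unit diagonal and entries bounded by $C_k$, which proves the second claim. □

### 5.4 Proof of Theorem 5.1

*The list contains a good vector.* By Lemma 5.2 we may assume (5.2), and then Lemma 5.3 applies. Decompose the vector of Theorem 3.3 as $\xi=u_0+v$, with $u_0\in U$ and $v\in U^\perp$. Let $u$ be a net point within distance $\theta$ of $u_0$. By (5.3),

$$|G(u+v)|\ge C_0|v|^{k+1}+\gamma_0-12\theta.$$

For small $\theta$, Lemma 5.4 gives $\max_j|M_j(v)|\ge\gamma_0/6$. By Lemma 5.5, $\max_j|T_j^u(v)|\ge c_k\gamma_0$.

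Let $v'$ be the projection of $v$ onto $V_u$. Replacing $v$ by $v'$ in one argument of $\tilde T_j$ changes the value by at most $\rho$. Hence $|T_j^u(v)-T_j^u(v')|\le(k+2)\rho$. For small $\rho$, a second use of Lemma 5.5 gives $\max_j|M_j(v')|\ge c_k'\gamma_0$.

All norms on univariate polynomials of degree $k$ are equivalent. So for some $c_k''\in(0,1)$ and every $\tau_0\in(0,1]$,

$$\max_{0\le\tau\le\tau_0}\Big|\sum_{j=0}^k\frac{(\mathrm i\tau)^jM_j(v')}{j!}\Big|\ge c_k''\gamma_0\tau_0^k.$$

Take $\tau_0=c_k''\gamma_0/(2C_0)$, and apply Lemma 5.4 to $\tau v'$ for the maximizing $\tau$. This gives

$$|G(u+\tau v')|\ge\tfrac12c_k''\gamma_0\tau_0^k-C\sqrt\theta.$$

The first term does not depend on $\theta$. Moving $\tau v'$ to the net of $V_u$ loses at most $12\theta$. For small $\theta$, the resulting listed vector is good.

*A good vector gives a halfspace.* Let $\xi$ be good, and let $\Delta$ be the largest difference between the distribution functions of $\xi\cdot x$ under $\nu$ and under $\mu$. Integrate by parts on $[-z,z]$, and use Chebyshev's inequality for $\mu$ outside this interval. We obtain

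$$\theta^2/16\le|G(\xi)|\le(2z+4)\Delta+4B_0^2/z^2.$$

Choosing $z$ large in terms of $\theta$ gives $\Delta\ge3\gamma$, for some $\gamma=\gamma(t)>0$.

Repeat the whole search $O(\log(1/\delta))$ times. By the VC bound for halfspaces, $O((d+\log(r/\delta))/\gamma^2)$ fresh samples from each distribution estimate every $\nu_a(H)-\mu(H)$ within $\gamma$. Return the empirically best threshold along a listed direction.

*Running time.* By (P3), $\dim U\le4\ln(2\Lambda)/\theta^2$. By Lemma 5.5, $\dim V_u\le C_k/\rho^2$. A grid gives a $\theta$-net of size $(C/\theta)^m$ in dimension $m$, so the list has $\Lambda^{O_t(1)}$ elements. All other steps are polynomial in $N$, $d^k$ and the length of the list. □

## CHAPTER 6. OVERALL ALGORITHM

### 6.1 Building an Eliminator

Fix a conflict and a target error $\varepsilon'$. Denote the measures of its members by $E_1,\dots,E_r$, where $r\le s+1$. Let $E_0=\mu$ be the marginal of $x$, so that $E_a\le E_0$. Take $\gamma$ from Theorem 5.1 with $t=s^2$, and set

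$$\beta=\frac{\gamma^2}{4(r+1)},\qquad L=\Big\lceil\frac{\ln(2/\varepsilon')}\beta\Big\rceil,\qquad\tau=\frac{\varepsilon'}{6\cdot2^L}.$$

The eliminator is the decision tree built by Grow($\mathbb R^d,0$).

**Algorithm 3: Grow(region $R$, depth $l$)**

1. Estimate $E_1(R),\dots,E_r(R)$ within $\tau$, using fresh samples.
2. If $l=L$ or the smallest estimate is at most $2\tau$, make $R$ a leaf. Label it with the member whose estimate is smallest.
3. Otherwise, apply Theorem 5.1 to $E_0,\dots,E_r$ conditioned on $R$, with $\Lambda=1/\tau$. For the halfspace $H$ that it returns, run Grow($R\cap H,l+1$) and Grow($R\setminus H,l+1$).

The analysis uses a version for several measures of the square-root potential of Kearns and Mansour [KM99].

**Theorem 6.1.** With probability at least $1-\delta'$, Algorithm 3 returns an eliminator with error at most $\varepsilon'$. It runs in time $d^{O(s^2\log^2s)}(2/\varepsilon')^{O_s(1)}\mathrm{polylog}(1/\delta')$.

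*Proof.* Every region is convex, so $\mu$ conditioned on it is log-concave. In step 3 we have $E_a(R)\ge\tau$ for all $a$. Hence the conditional distributions have density at most $1/\tau$ relative to the conditional marginal, and they can be sampled by rejection with overhead $1/\tau$. They are $s^2$-separated by Theorem 2.4. So Theorem 5.1 applies. We divide the failure probability among the fewer than $2^{L+1}$ nodes.

Define

$$\Pi(R)=\prod_{a=0}^rE_a(R)^{1/(r+1)}\ \ge\ \min_{a\ge1}E_a(R).$$

At a split, put $p_a=E_a(R\cap H)/E_a(R)$, and let $\bar p$ be the mean of $p_0,\dots,p_r$. Some $a_*$ has $|p_{a_*}-p_0|\ge\gamma$. Replace both of these numbers by their geometric mean, and apply the AM–GM inequality. This gives

$$\prod_ap_a^{1/(r+1)}\le\bar p-\frac{(\sqrt{p_{a_*}}-\sqrt{p_0})^2}{r+1}\le\bar p-\beta.$$

Also $\prod_a(1-p_a)^{1/(r+1)}\le1-\bar p$. Therefore

$$\Pi(R\cap H)+\Pi(R\setminus H)\le(1-\beta)\,\Pi(R).$$

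Since $\Pi(\mathbb R^d)\le1$, the leaves at depth $L$ have total potential at most $(1-\beta)^L$.

A leaf $R$ labeled $a$ contributes $E_a(R)$ to the error. This is at most $3\tau$ if its depth is less than $L$, and at most $\Pi(R)+2\tau$ otherwise. The total error is at most $(1-\beta)^L+3\tau2^L\le\varepsilon'$.

Finally, $2^L$ and $1/\tau$ are both $(2/\varepsilon')^{O_s(1)}$, and $k(s^2)=O(s^2\log^2s)$. □

### 6.2 Proof of the Main Result

*Proof of Theorem 1.3.* Apply Theorem 6.1 to every conflict, with $\varepsilon'=\varepsilon/(2K^{s(s+1)})$ and $\delta'=1/(3K^{s(s+1)})$. By Theorem 2.2, Algorithm 1 then has superset error at most $\varepsilon/2$ with probability at least $2/3$. The superset error can be estimated from samples. So we repeat the procedure $O(\log(1/\delta))$ times and keep the best hypothesis on a validation sample. □

*Proof of Corollary 1.4.* Conditioning on $x$, as in [Iak, Theorem 2.2], gives

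$$(1-\eta)\Pr[h(x)\ne c(x)]\le\Pr[h(x)\notin S]\le\Pr[h(x)\ne c(x)].$$

The first claim follows by applying Theorem 1.3 with accuracy $(1-\eta)\varepsilon$.

Now let $c$ be linear, and put $\varepsilon_1=(1-\eta)\varepsilon/2$. With probability at least $0.9$, every linear classifier consistent with $n=\widetilde O(dK/\varepsilon_1)$ correctly labeled examples has error at most $\varepsilon_1$ [SSBD14]. Learn $h$ with error $1/(10n)$, and use it to label $n$ fresh instances. With probability at least $0.9$ all these labels are correct, and linear programming finds a consistent classifier. Repetition and validation of the superset error give confidence $1-\delta$. □

If larger sets also occur, the same proof gives $\Pr[|S|\le s\text{ and }h(x)\notin S]\le\varepsilon$. So Corollary 1.4 only needs $\Pr[|S|\le s,\ z\notin S\mid x]\ge1-\eta$ for every wrong label $z$.

## CHAPTER 7. FUTURE WORK AND OVERVIEW

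Under log-concave distributions, coarse labels of bounded size permit polynomial-time learning for any number of classes. Two quantitative questions remain. The first is the gap between our exponent $O(s^2\log^2s)$ of the dimension and the SQ lower bound $\Omega(s)$. The second is whether the exponent $C_s$ of $K/\varepsilon$ can be made polynomial in $s$.

Removing the assumption on the marginal from Theorem 1.3 would be a much larger step. Take the scores $0,-\ell_1,-\ell_2$ and reveal only whether the label lies in $\{1\}$ or in $\{2,3\}$. Small superset error then amounts to learning an intersection of two halfspaces, for which no distribution-free polynomial-time algorithm is known [APS26].
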